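# UNOBSERVED SOURCES AND THE STRUCTURE OF INTERACTION OF A MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t$ be a stationary irreducible multivariate Markov chain on a finite alphabet, and prescribe a partition of the coordinates for each string of its state space. We ask when the addition of one unobserved source with $b$ letters yields a Markov chain of finite order in which the prescribed groups and the new source are conditionally independent, while the law of $X_t$ is kept exactly. We find a number $\Lambda$ such that this is possible if $\ln b>\Lambda$ and impossible if $\ln b<\Lambda$. It is the supremum, over all Rényi orders, of an optimization problem involving a single transition. Order one gives Wyner's common information, and $\Lambda$ can be strictly larger. For positive transition probabilities we also determine, for every order in $[0,1]$, the least Rényi entropy rate of a latent variable which is drawn once and produces the prescribed structure. When the order of $X_t$ is known, $\Lambda$ has a strongly consistent estimator.

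*Mathematics Subject Classification.* 62M05; 60J10; 94A15.

*Key words and phrases.* Multivariate Markov chains; Conditional independence; Hidden sources; Common information.

## 1. Introduction

The structure of interaction of a multivariate Markov chain records, for each past, the groups of coordinates which move independently in the next step. It was formulated in [5] for the partition Markov models of [4]. Fernández, García, González-López and Lanfredi Viola [3] give a consistent estimator of it. They apply it to four stocks of the Brazilian market and find that all four interact on two of the four estimated parts of the state space.

Such a finding depends on which sources were recorded. A missing variable is a classical explanation of instantaneous dependence, see [8]. An unrestricted hidden source explains any interaction, since it can announce the next value of the process. The question is therefore quantitative: how large must a missing source be, if the complete system is again a Markov chain? In this paper we answer it for every stationary irreducible chain on a finite alphabet and every prescribed structure, apart from equality at the threshold.

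The closest earlier work concerns common information. Wyner [13] found the least rate of a latent variable which makes two sequences conditionally independent, when their joint law need only approximate an i.i.d. law. Kumar, Li and El Gamal [10] posed the exact problem, and Yu and Tan [15] showed that its rate can be larger; see also the recent work [14]. If the latent variable is measured by its number of values, the exact rate is the logarithm of the asymptotic nonnegative rank [16]. This rank is described in [1] by duality over a set of functionals which is not explicit. In these problems the coordinates cannot react to each other's past, whereas in a Markov chain they can. That possibility is present in the repeated games of Gossner and Tomala [7] and of Gossner, Laraki and Tomala [6]. There an entropy balance determines what independent players can achieve in the long-run average.

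We require the exact law of the process and a finite memory. The entropy balance then turns out to be one of a continuum of necessary conditions, indexed by the Rényi order. Our main result is that these conditions, with a uniform strict margin, are also sufficient. For positive transition probabilities, the same method gives a formula for the exact common information when the past is shared. It covers both the entropy and the number of values of the latent variable.

Section 2 defines the problem and the threshold. Section 3 contains the lower bound, the two characterizations and the estimator. In section 4 we solve the optimization for symmetric binary pairs and show that the entropy balance alone gives a wrong answer. Section 5 is a brief conclusion. The construction behind the upper bounds is in the Appendix 6.

## 2. Preliminaries

Let $X_t=(X(1)_t,\dots,X(k)_t)$ be a stationary Markov chain of order $M\ge0$ on $A=B^k$, with $2\le|B|<\infty$. Let $\mathcal S\subseteq A^M$ be the set of strings of positive probability, and $\pi$ the stationary law on $\mathcal S$. We assume throughout that the chain is irreducible on $\mathcal S$. Put $A_s=\{a:P(a|s)>0\}$, and write $s\circ a$ for the string which follows $s$ when $a\in A_s$ occurs. The chain is *positive* if $A_s=A$ for all $s$.

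We denote by $D(\cdot\|\cdot)$ the relative entropy. The Rényi entropy is $H_\beta(p)=(1-\beta)^{-1}\ln\sum_{p(w)>0}p(w)^\beta$, with $H_1$ the Shannon entropy. It is nonincreasing in $\beta$.

**Definition 2.1.** A *prescribed structure* $\mathcal I=\{\mathcal I_s\}_{s\in\mathcal S}$ is a family of partitions of $\{1,\dots,k\}$. We denote by $V_s$ the set of laws $q$ supported in $A_s$ such that $q(a)=\prod_{C\in\mathcal I_s}q(a^C)$ for all $a$, where $a^C$ collects the coordinates of $a$ in $C$.

The set $V_s$ is compact and contains the point masses $\delta_a$, $a\in A_s$. Taking every $\mathcal I_s$ to be the partition into singletons prescribes no interaction at all.

**Definition 2.2.** A *$b$-explanation* of $X_t$ with structure $\mathcal I$ is a stationary Markov chain $(X_t,Z_t)$ of some finite order on $A\times\{0,\dots,b-1\}$ such that

i. its first component has the given law;

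ii. given any past of positive probability whose observed part ends in $s$, the law of the next pair is $q(a)u(z)$ with $q\in V_s$. Both $q$ and $u$ may depend on that past.

For $q\in V_s$ and $a\in A_s$ put $R_{s,a}(q)=q(a)/P(a|s)$.

**Definition 2.3.** Let $\alpha>-1$, $\alpha\ne0$. A number $\gamma$ is *$\alpha$-feasible* if there are finite measures $\xi_s$ on $V_s$, with total masses $v_s>0$, such that
$$\frac1\alpha\Big[e^{-\alpha\gamma}\int R_{s,a}^{1+\alpha}\,d\xi_s-v_{s\circ a}\Big]\le0\qquad\forall s\in\mathcal S,\ a\in A_s. \tag{2.1}$$
Let $\Gamma_\alpha$ be the infimum of the $\alpha$-feasible numbers. Let also
$$\Gamma_0=\sum_s\pi(s)\min_{\xi}\int D\big(q\,\|\,P(\cdot|s)\big)\,\xi(dq),$$
where $\xi$ runs over the probability measures on $V_s$ with mean $P(\cdot|s)$. Finally, for $0\le\beta\le1$,
$$\Lambda_\beta=\sup\{\Gamma_\alpha:\ \alpha>-1,\ \alpha\ge\beta-1\},\qquad \Lambda=\Lambda_0 .$$

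The number $\Gamma_0\ge0$ is the stationary average of Wyner's common information among the prescribed groups. If $M=0$ there is only one string, and
$$\Gamma_\alpha=\frac1\alpha\ln\min_\xi\max_a\int R_a^{1+\alpha}d\xi\quad(\alpha>0),\qquad \Gamma_\alpha=\frac1\alpha\ln\max_\xi\min_a\int R_a^{1+\alpha}d\xi\quad(\alpha<0), \tag{2.2}$$
where $\xi$ is a probability measure.

**Example 2.4.** Let $M=0$, and let the law $p$ of $X_t$ have the support $\{100,010,001,111\}$ of [3, Example 3.5]. Prescribe no interaction. Any two of these points differ in two coordinates, so the only product laws on the support are point masses. The optimum in (2.2) gives $\delta_a$ a weight proportional to $p(a)^{1+\alpha}$. Hence $\Gamma_\alpha=H_{1+\alpha}(p)$ and $\Lambda=\ln4$.

## 3. Unobserved Sources

We first derive the necessary conditions and then show that they are sharp. The section ends with the estimation of the threshold.

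### 3.1. The Lower Bound

**Proposition 3.1.** *Let $W$ take finitely many values, and let $Z_1,\dots,Z_n$ take $b$ values each. Suppose that, for $1\le t\le n$, the law of $(X_t,Z_t)$ given $(W,X_{1-M}^{t-1},Z_1^{t-1})$ is of the form $q(a)u(z)$, with $q\in V_s$ and $s=X_{t-M}^{t-1}$. Then, for every $\alpha>-1$,*
$$\Gamma_\alpha\le\ln b+\eta,\qquad\text{where }\ \eta=\frac1n\max_sH_{1+\alpha}(W\mid X_{1-M}^0=s).$$

*Proof.* Fix an observed history $x=x_{1-M}^t$ of positive probability ending in $s$. Let $w_x$ be the conditional law of the hidden history $h=(W,Z_1^t)$. For $t<n$, let $q_hu_h$ be the law of the next pair. Bayes' formula gives
$$w_{xa}(h,z)=w_x(h)\,R_{s,a}(q_h)\,u_h(z).$$

Let $\alpha>0$. Put $\Phi(x)=\sum_hw_x(h)^{1+\alpha}$, and let $\xi_x$ be the measure which places mass $w_x(h)^{1+\alpha}$ at $q_h$ for each $h$. Since $\sum_zu_h(z)^{1+\alpha}\ge b^{-\alpha}$,
$$b^{-\alpha}\int R_{s,a}^{1+\alpha}d\xi_x\le\Phi(xa).$$
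Let $v_t(s)$ be the maximum of $\Phi(x)$ over the histories up to time $t$ ending in $s$. Let $\xi_{t,s}$ be $\xi_x$ for a maximizer $x$. Since $v_n\le1$, we have $e^{-\alpha\eta n}v_n(s)\le v_0(s)$. Therefore $\xi_s=\sum_{t=0}^{n-1}e^{-\alpha\eta t}\xi_{t,s}$ satisfies
$$e^{-\alpha(\ln b+\eta)}\int R_{s,a}^{1+\alpha}d\xi_s\le\sum_{t=1}^{n}e^{-\alpha\eta t}v_t(s\circ a)\le\sum_{t=0}^{n-1}e^{-\alpha\eta t}v_t(s\circ a).$$
The last sum is the mass of $\xi_{s\circ a}$, so (2.1) holds with $\gamma=\ln b+\eta$.

For $\alpha<0$, define $v_t$ by a minimum. Then $v_n\ge1$, all the inequalities above are reversed, and (2.1) holds again.

For $\alpha=0$, note that $q_h$ has mean $P(\cdot|s)$ under $w_x$. Hence $I(X_{t+1};W,Z_1^t\mid X_{1-M}^t)\ge\Gamma_0$. The chain rule gives
$$n\Gamma_0\le I(X_1^n;W,Z_1^n\mid X_{1-M}^0)\le n\eta+n\ln b.\qquad\square$$

### 3.2. The Threshold

Let $\lambda_s$ be the law of $X_1^n$ given $X_{1-M}^0=s$. We call a law $\nu$ on $A^n$ *$s$-admissible* if, after each prefix of positive $\nu$-probability, the law of the next letter belongs to $V_{s'}$, where $s'$ is the string reached from $s$ by that prefix.

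The next result, proved in the Appendix, says that a secret with small atoms can be used to generate a word exactly, and still have small atoms afterwards.

**Proposition 3.2.** *Let $0\le\beta<1$ and $\gamma>\Lambda_\beta$. For all large $n$ there are $\varepsilon>0$ and a finite-valued variable $E$ with $H_\beta(E)\le n\gamma$ such that the following holds.*

*Let $s\in\mathcal S$, and let $Y$ be independent of $E$, with a finitely supported law $w$ whose atoms are at most $\varepsilon$. One can draw a bit $\tau$ from a law depending on $(w,s,Y,E)$, and choose an $s$-admissible law as a function of $(w,s,Y,E,\tau)$, so that*

i. *a word drawn from the chosen law has unconditional law $\lambda_s$;*

ii. *given any value of this word, the atoms of $(Y,E,\tau)$ are at most $\varepsilon$.*

*If the chain is positive, the bit $\tau$ can be omitted.*

**Theorem 3.3.** *Let $X_t$ be a stationary irreducible Markov chain as in section 2, and let $\mathcal I$ be any prescribed structure.*

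i. *If $\ln b<\Lambda$, there is no $b$-explanation, of any finite order.*

ii. *If $\ln b>\Lambda$, there is an irreducible $b$-explanation. If $X_t$ is positive, the transition law of $Z_t$ can be taken to depend only on the past of $Z_t$.*

*Proof.* For i., regard a $b$-explanation as a chain of order at least $M$. Apply Proposition 3.1 with $W$ equal to its state at time 0, and let $n\to\infty$.

For ii., note that $b\ge2$. Choose $\gamma>\Lambda$ and an integer $r\ge2$ with $(1-1/r)\ln b>\gamma$. Apply Proposition 3.2 with $\beta=0$, so that $E$ has at most $e^{n\gamma}$ values. Take $n$ so large that
$$b^{\,n(1-1/r)-2r}\ge2^{|\mathcal S|+3}e^{n\gamma}. \tag{3.1}$$
Then choose $m\ge3$ with $2^{-m}\le\varepsilon$.

*Step 1: generating $X_t$.* Draw an initial string from $\pi$, and generate words of length $n$ in rounds $l=0,1,\dots$. Round $l$ uses a secret $Y_l$, a fresh copy $E_l$ of $E$, and bits $\tau_l=(\tau_{l,s})_{s\in\mathcal S}$. If $l\equiv0$ or $1 \pmod m$, then $Y_l$ is a *key* of $m$ fresh fair bits. Otherwise
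$$Y_l=(Y_{l-2},E_{l-2},\tau_{l-2}).$$

Let $w_l$ be the law of $Y_l$ given the initial string and the words of rounds up to $l-2$. Given $(Y_l,E_l)$, draw the bits $\tau_{l,s}$ independently, as Proposition 3.2 prescribes for $(w_l,s)$. Draw the word of round $l$ from the law chosen for $(w_l,s,Y_l,E_l,\tau_{l,s})$, where $s$ is the string at which the round actually starts.

We claim that, given the observed past before round $l$, the secrets $Y_l$ and $Y_{l+1}$ are independent, with laws $w_l$ and $w_{l+1}$ and atoms at most $\varepsilon$. This holds for $l=0$. Suppose it holds for $l$. The triple $(Y_l,E_l,\tau_l)$ is then independent of $Y_{l+1}$, and the word of round $l$ uses no other hidden variable. Observing the word therefore preserves this independence and the law of $Y_{l+1}$. By Proposition 3.2-ii., the triple still has atoms at most $\varepsilon$. Since $Y_{l+2}$ is either this triple or a fresh key, the claim holds for $l+1$.

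By Proposition 3.2-i., each word has conditional law $\lambda_s$ given the observed past. Thus $X_t$ has exactly the required law. Moreover, $w_{l+2}$ is either uniform, or is computed by Bayes' formula from $w_l$, the starting string of round $l$ and the word of that round.

*Step 2: generating $Z_t$.* During round $l$ the hidden source spells a record. It consists of $E_{l+1}$, $\tau_{l+1}$, two key bits, and the indicator of $l\equiv0\pmod m$. The bits of a key $Y_{l'}$ are spelled one per round, in rounds $l'-m-1,\dots,l'-2$.

The hidden word starts with $r$ zeros and a one. It continues with blocks of $r-1$ free letters, each block followed by a one, and is padded with ones. There are at least $n(1-1/r)-2r$ free letters, so the record fits by (3.1). A run of $r$ zeros occurs only at the start of a round.

*Step 3: the Markov property.* Let $l>2m$, and condition on the past of $(X_t,Z_t)$ before round $l$. The observed word and the record of round $l$ are then independent. Their laws are determined by $l \bmod m$, the last $2m$ rounds and the $M$ letters before them. Revealing the two words letter by letter gives transitions $q(a)u(z)$ with $q\in V_s$.

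A window of $(2m+1)n+M$ letters contains all this information. Its runs of zeros give the position within the round, and its indicators give $l\bmod m$. Hence, from some time on, $(X_t,Z_t)$ is a time-homogeneous Markov chain of finite order.

The Cesàro limit of its shifted laws is a stationary chain with the same transitions and the same law of $X_t$. Restrict it to a recurrent class of positive probability. The new law of $X_t$ is stationary and absolutely continuous with respect to the given ergodic law, so the two coincide. For a positive chain the bits $\tau_l$ are absent, and the records are drawn without reference to $X_t$. $\square$

### 3.3. A Latent Variable Drawn Once

Consider the finite-valued variables $W$ which are independent of $X_{1-M}^0$ and such that, for $1\le t\le n$, the law of $X_t$ given $(W,X_{1-M}^{t-1})$ belongs to $V_s$, with $s=X_{t-M}^{t-1}$. Let $J_\beta(n)$ be the infimum of $H_\beta(W)$ over them. In particular, $e^{J_0(n)}$ is the least number of processes with the prescribed factorizations whose mixture reproduces $n$ steps of the chain exactly.

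**Theorem 3.4.** *If $X_t$ is positive, then for every prescribed structure and every $\beta\in[0,1]$,*
$$\lim_{n\to\infty}\frac{J_\beta(n)}n=\inf_{n\ge1}\frac{J_\beta(n)}n=\Lambda_\beta .$$

*Proof.* Proposition 3.1 with $b=1$ gives $H_\beta(W)\ge H_{1+\alpha}(W)\ge n\Gamma_\alpha$ whenever $1+\alpha\ge\beta$. Hence $J_\beta(n)\ge n\Lambda_\beta$.

Let $\beta<1$ and $\gamma>\Lambda_\beta$, and take $n,\varepsilon,E$ from Proposition 3.2, without the bit. Let $Y_0$ be uniform on $\lceil1/\varepsilon\rceil$ values. Apply the proposition in successive rounds. In round $l$ use the secret $(Y_0,E_0,\dots,E_{l-1})$, its law given the observed past, and a fresh copy $E_l$. Property ii. allows the iteration to continue, and property i. gives the exact law of the chain.

For a horizon $N$, let $W$ consist of $Y_0$ and $\lceil N/n\rceil$ copies of $E$. These variables are independent, so
$$J_\beta(N)\le\ln\lceil1/\varepsilon\rceil+\lceil N/n\rceil n\gamma .$$
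This proves the result for $\beta<1$. For $\beta=1$, use $J_1\le J_\beta$ and let $\beta\uparrow1$. Lemma 6.1-i. shows that $\Lambda_\beta\to\Lambda_1$. $\square$

### 3.4. Consistent Estimation of the Threshold

Let $\hat\Lambda_n$ be the value of $\Lambda$ for the empirical transition probabilities of order $M$ in a sample $x_1^n$. Put $\hat\Lambda_n=0$ if they do not define an irreducible chain.

**Theorem 3.5.** *Under the assumptions of Theorem 3.3, with $M$ and $\mathcal I$ given, $\hat\Lambda_n\to\Lambda$ almost surely. If $e^\Lambda$ is not an integer, then eventually almost surely $\lceil e^{\hat\Lambda_n}\rceil$ is the least $b$ for which a $b$-explanation exists.*

*Proof.* Almost surely, the empirical probabilities converge to $P$ and eventually have the same supports. By Theorem 3.3, it suffices to show that $\Lambda$ is continuous among kernels with these supports.

Suppose $|\ln(P'(a|s)/P(a|s))|\le\eta$ for all $s$ and $a\in A_s$. For $\alpha\neq0$, (2.1) gives
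$$\Gamma_\alpha(P')\le\Gamma_\alpha(P)+\eta\,(1+1/|\alpha|), \tag{3.2}$$
and the same holds with $P$ and $P'$ exchanged. Passing to weak limits of minimizers shows that $\Gamma_0$ is lower semicontinuous. So $\Lambda$ is lower semicontinuous.

Now let $\gamma>\Lambda(P)$. By Lemma 6.1-i., there is $\alpha_0>0$ such that $\Gamma_\alpha(P')\le\gamma$ for $|\alpha|\le\alpha_0$ and $P'$ near $P$. The bound (3.2) is uniform over the remaining $\alpha$. Hence $\Lambda(P')\le\gamma$ for $P'$ near $P$. $\square$

## 4. Application

The data in [3] are the signs of daily price changes. The simplest model for two such series is an i.i.d. pair with law
$$p(x,y)=\frac{1+\rho xy}{4},\qquad x,y\in\{-1,1\},\quad0<\rho<1 .$$
We prescribe no interaction. Wyner [13] showed that $\Gamma_0=\ln2+h(\frac{1-\rho}2)-2h(\frac{1-\sqrt\rho}2)$, where $h$ is the binary entropy.

**Proposition 4.1.** *Let $\sigma=1+\alpha\ge1/2$, $\sigma\ne1$, and define $\theta>0$ by $\cosh(\sigma\theta)=\big(\frac{1+\rho}{1-\rho}\big)^\sigma$. Then*
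$$\Gamma_\alpha=\frac{\sigma}{\sigma-1}\ln c,\qquad c=\frac{2}{(1-\rho)(1+\cosh\theta)} .$$
*For $\alpha<-1/2$, $\Gamma_\alpha\le\Gamma_{-1/2}=\ln(1+\rho)$. For $N$ independent pairs, these values and bounds, and also $\Gamma_0$, are multiplied by $N$.*

*Proof.* A positive product law gives masses proportional to $e^{\pm t}$ to the points $\pm(1,1)$, and to $e^{\pm t'}$ to the points $\pm(1,-1)$. The equal mixture of the two laws with $(t,t')=(\pm\theta,0)$ makes all four integrals in (2.2) equal to $c^\sigma$.

To see that this mixture is optimal, put
$$\mu=\frac{\sinh((\sigma-\frac12)\theta)}{\sinh(\theta/2)},\qquad f(t,t')=\frac{\cosh\sigma t+\mu\cosh\sigma t'}{(\cosh t+\cosh t')^\sigma}.$$
The function $f$ is a nonnegative linear combination of the four functions $R_a^\sigma$. Positive product laws are dense among product laws. So it suffices to show that $(\theta,0)$ minimizes $f$ if $\sigma>1$, and maximizes $f$ if $\sigma<1$.

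Let $\sigma>1$. Then $\mu>1$, so we may assume $t\ge t'\ge0$. The ratio $\cosh(\sigma t)/(\cosh t)^\sigma$ increases in $t\ge0$. Hence dividing both $\cosh t$ and $\cosh t'$ by $\cosh t'$ does not increase $f$, and we may take $t'=0$. The derivative of $f(t,0)$ has the sign of
$$\frac{\sinh((\sigma-\frac12)t)}{\sinh(t/2)}-\mu,$$
which is increasing and vanishes at $\theta$. For $1/2\le\sigma<1$ we have $\mu<1$, both ratios are nonincreasing, and the same steps give a maximum.

For $\sigma<1/2$, the uniform law in (2.2) gives $\Gamma_\alpha\le\frac{\sigma}{1-\sigma}\ln(1+\rho)\le\ln(1+\rho)$.

For $N$ pairs, every product law factorizes over the pairs. The product of the mixtures and the product of the functions $f$ give the two bounds. For $\Gamma_0$, use the additivity of relative entropy. $\square$

Take $\rho=5/12$. For $\alpha=1$ we get $\cosh\theta=13/7$, and
$$\Lambda\ge\Lambda_1\ge\Gamma_1=2\ln\tfrac65=0.3646\ldots>0.3623\ldots=\Gamma_0 .$$
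So the entropy balance is insufficient even for positive i.i.d. sources. For example, 19 independent pairs have no 1000-explanation, since $(36/25)^{19}>1020$, although $\ln1000>19\,\Gamma_0$.

Table 1 compares the rates. Its second row comes from maximizing the formula of Proposition 4.1 numerically; the maximum is near $\alpha=0.7$. Its last row holds because the law of $n$ steps is a $2^n\times2^n$ matrix of full rank.

**Table 1.** Rate of the latent variable for one pair, $\rho=5/12$.

| Requirement | Rate |
|---|---|
| Approximate law [13] | 0.3624 |
| Exact law, shared past, entropy or number of values (Theorem 3.4) | 0.3650 |
| Exact law, no shared past, entropy [15] | 0.4181 |
| Exact law, no shared past, number of values | $\ln 2=0.6931$ |

## 5. Conclusion

The number $\Lambda$ measures how hard it is to attribute an observed interaction to a missing source. A source with fewer than $e^\Lambda$ letters cannot produce it within any Markov chain of finite order, and a source with more than $e^\Lambda$ letters can. The threshold depends only on the transition probabilities and the prescribed structure, so it can be estimated along with the structure of interaction of [3].

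We have not decided the case $\ln b=\Lambda$. The explanations constructed here are periodic and have forbidden transitions, and we give no explicit bound on their order. The upper bound in Theorem 3.4 is proved only for positive chains.

## 6. Appendix

We prove Proposition 3.2. The main device is a real label whose increments control a log-likelihood ratio, and whose conditional law depends on the observed past only through the current string.

Some ingredients have precedents. Widely spread noise is used to obtain stochastic dominance in [12], and families of Rényi inequalities are used for a similar purpose in [11]. Here the label must also steer the transitions, using a different Rényi order at each of its values. For $\beta=0$, the cost in Lemma 6.3 is a sequential analogue of the bound in [2]. The final step uses interval matching as in [9], and reserves a small part of a mixture for corrections as in [10] and [15].

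We write $[\delta_a]$ for the unit mass at the point $\delta_a\in V_s$.

**Lemma 6.1.**

i. *If $\gamma>\Gamma_0$, there is $\alpha_0>0$ such that $\Gamma_\alpha\le\gamma$ for $|\alpha|\le\alpha_0$. This holds uniformly over the kernels near $P$ with the same supports.*

ii. *Let $0<\kappa<1$ and $T>0$, and suppose $\Gamma_\alpha<\gamma$ on $[-\kappa,T]$. Then there are measures $\xi_s^\alpha$ on a fixed finite subset of $V_s$, with weights smooth in $\alpha\in[-\kappa,T]$ and positive at every $\delta_a$, $a\in A_s$, with two properties. The measure $\xi_s^0$ is a probability with mean $P(\cdot|s)$. The left side $F_{s,a}(\alpha)$ of (2.1), extended continuously to $0$, is negative on $[-\kappa,T]$.*

*Proof.* By Carathéodory's theorem, the minimizers defining $\Gamma_0$ may be taken with finite support. Mix each with a small multiple of $\sum_aP(a|s)[\delta_a]$. We obtain probabilities $\xi_s^0$ with mean $P(\cdot|s)$, positive at all point masses, such that
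$$\bar d:=\sum_{s,a}\pi(s)P(a|s)d_{s,a}<\gamma,\qquad d_{s,a}=\int R_{s,a}\ln R_{s,a}\,d\xi_s^0 .$$
By irreducibility, the Poisson equation $u_s=\sum_aP(a|s)(u_{s\circ a}+\bar d-d_{s,a})$ has a unique solution with $\sum_s\pi(s)u_s=0$. For small $|\alpha|$, put
$$\xi_s^\alpha=\xi_s^0+\alpha\sum_aP(a|s)(u_{s\circ a}+\bar d-d_{s,a})[\delta_a].$$
This is a positive measure of mass $1+\alpha u_s$. The bracket in (2.1) vanishes at $\alpha=0$, and its derivative there is
$$-\gamma+d_{s,a}+(u_{s\circ a}+\bar d-d_{s,a})-u_{s\circ a}=\bar d-\gamma<0 .$$
So $F_{s,a}<0$ near $0$. For a nearby kernel $P'$, first add $P'(a|s)-P(a|s)$ to the weight of $\delta_a$ in $\xi^0_s$, and then repeat the construction. All quantities are smooth in $(\alpha,P')$, which proves i.

For ii., fix a nonzero $\alpha\in[-\kappa,T]$. Measures which are feasible for a number smaller than $\gamma$ satisfy (2.1) strictly at $\gamma$. Make their supports finite by Carathéodory's theorem, and add small weights at the point masses. The strict inequalities persist on a neighbourhood of $\alpha$ whose closure excludes $0$. Cover $[-\kappa,T]$ by finitely many such neighbourhoods and the neighbourhood of $0$ found above. Combine the measures by a smooth partition of unity. Since (2.1) is linear in the measures, the inequalities remain strict. $\square$

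**Lemma 6.2.** *Under the assumptions of Lemma 6.1-ii., for each $s$ there is a random pair $(\ell,Q)\in\mathbb R\times V_s$, with $Q$ finite-valued, such that*

i. *$\mathbb E\,Q=P(\cdot|s)$;*

ii. *the law $\mu_s$ of $\ell$ has a positive density which is $O(\min\{e^{\kappa y},e^{-Ty}\})$;*

iii. *for each $a\in A_s$ there is an increasing map $\varphi_{s,a}$ with $\varphi_{s,a}(y)\ge y$, such that, given that a letter drawn from $Q$ equals $a$, the variable $\varphi_{s,a}(\ell+\ln R_{s,a}(Q)-\gamma)$ has law $\mu_{s\circ a}$.*

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $-\kappa$ on $(-\infty,-1]$ and to $T$ on $[1,\infty)$. For small $\eta>0$ put $\alpha(y)=\chi(\eta y)$. Let $m$ be the probability density with $m'(y)=-\alpha(y)m(y)$, and put $\bar m(y)=\int_y^\infty m$.

Let $v_s^\alpha$ be the mass of $\xi_s^\alpha$. The functions
$$f_{s,a}(\alpha)=\frac1\alpha\Big(\int R_{s,a}\,d\xi_s^\alpha-1\Big),\qquad f_s(\alpha)=\sum_aP(a|s)f_{s,a}(\alpha)=\frac{v_s^\alpha-1}{\alpha}$$
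extend smoothly to $\alpha=0$. Define
$$\tilde\xi_{s,y}=\xi_s^{\alpha(y)}-\alpha'(y)\sum_aP(a|s)f'_{s,a}(\alpha(y))[\delta_a].$$
The correction is $O(\eta)$, so for small $\eta$ the weights at the point masses remain positive. Give $(\ell,Q)$ the law $m(y)\,dy\,\tilde\xi_{s,y}(dq)$. The correction was chosen so that
$$m(y)\int R_{s,a}\,d\tilde\xi_{s,y}=m(y)-\frac{d}{dy}\big[m(y)f_{s,a}(\alpha(y))\big]. \tag{6.1}$$
The right side has integral one for every $a\in A_s$. Since $\sum_aP(a|s)R_{s,a}=1$, we have defined a probability law, and i. holds. Property ii. follows from the form of $m$.

Given the letter $a$, the law of $(\ell,Q)$ is reweighted by $R_{s,a}(Q)$. Write $\alpha=\alpha(y)$. Integrating (6.1) from $y$ to $\infty$, and then averaging over $a$, gives
$$\mathrm{Prob}(\ell>y\mid a)=\bar m(y)+m(y)f_{s,a}(\alpha),\qquad\mu_s(y,\infty)=\bar m(y)+m(y)f_s(\alpha). \tag{6.2}$$

For $q(a)>0$, put $\Delta(q)=\ln R_{s,a}(q)-\gamma$. It takes finitely many values, which do not depend on $\eta$. For bounded $u$, and uniformly in $y$,
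$$m(y-u)=m(y)e^{\alpha u}(1+O(\eta)),\qquad\tilde\xi_{s,y-u}=\xi_s^\alpha+O(\eta).$$
Therefore, with oriented integrals,
$$\begin{aligned}\mathrm{Prob}(\ell+\Delta(Q)>y\mid a)-\mathrm{Prob}(\ell>y\mid a)&=\sum_{q:\,q(a)>0}R_{s,a}(q)\int_0^{\Delta(q)}m(y-u)\,\tilde\xi_{s,y-u}(q)\,du\\&=m(y)\Big[\frac1\alpha\int\big(e^{-\alpha\gamma}R_{s,a}^{1+\alpha}-R_{s,a}\big)d\xi_s^\alpha+O(\eta)\Big].\end{aligned}$$
At $\alpha=0$ the last expression is read by continuity. Combining this with (6.2),
$$\mathrm{Prob}(\ell+\Delta(Q)>y\mid a)-\mu_{s\circ a}(y,\infty)=m(y)\big[F_{s,a}(\alpha)+O(\eta)\big].$$
The continuous functions $F_{s,a}$ are negative on a compact interval. For small $\eta$ the right side is thus negative for all $y$, $s$ and $a$. Both laws on the left have positive densities. The increasing map carrying the first to the second therefore satisfies iii. $\square$

Put $K=\max_{s,\,a\in A_s}\ln(1/P(a|s))$. For an $s$-admissible law $\nu$ on $A^n$, let
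$$G(\nu)=\max_{x:\,\lambda_s(x)>0}\frac{\nu(x)}{\lambda_s(x)}\in[1,e^{Kn}].$$

**Lemma 6.3.** *Let $0\le\beta<1$ and $\gamma>\Lambda_\beta$. For all large $n$ and every $s$, the law $\lambda_s$ is a finite mixture $\sum_j\theta_{s,j}\nu_{s,j}$ of $s$-admissible laws with*
$$\sum_j\theta_{s,j}\,G(\nu_{s,j})^{1-\beta}\le e^{n(1-\beta)\gamma}.$$

*Proof.* Choose $\gamma'>\Lambda_\beta$, $\delta>0$ and $\kappa\in(0,1-\beta)$ such that
$$(1-\beta)(\gamma'+\delta)+(1-\beta-\kappa)K<(1-\beta)\gamma. \tag{6.3}$$
Apply Lemma 6.2 with $\gamma'$, $\kappa$ and $T=(2K+1)/\delta$.

Let $\omega=(\ell_0,U_1,\dots,U_n)$ have independent entries, with $\ell_0\sim\mu_s$ and each $U_t$ uniform on $[0,1]$. At step $t$, let $s'$ be the current string. Use $U_t$ to draw $Q_t$ from the conditional law of $Q$ given $\ell=\ell_{t-1}$ at $s'$. Draw $X_t$ from $Q_t$ with fresh randomness, and put
$$\ell_t=\varphi_{s',X_t}\big(\ell_{t-1}+\ln R_{s',X_t}(Q_t)-\gamma'\big).$$
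By induction, given $X_1^t$, the label $\ell_t$ has law $\mu_{s'\circ X_t}$, and $X_1^n$ has law $\lambda_s$.

For fixed $\omega$, both $Q_t$ and $\ell_{t-1}$ are functions of $X_1^{t-1}$. So the law $\nu_\omega$ of $X_1^n$ given $\omega$ is $s$-admissible, and $\mathbb E\,\nu_\omega=\lambda_s$. Since $\varphi_{s,a}(y)\ge y$, every word with $\nu_\omega(x)>0$ satisfies
$$\ln\frac{\nu_\omega(x)}{\lambda_s(x)}\le n\gamma'+\ell_n(\omega,x)-\ell_0. \tag{6.4}$$

Call $\omega$ *bad* if some word has both $\nu_\omega(x)>\lambda_s(x)$ and $\ell_n(\omega,x)>\delta n$. Such a word has $\nu_\omega(x)\ge e^{-Kn}$. Hence
$$\mathrm{Prob}(\omega\text{ is bad})\le e^{Kn}\,\mathrm{Prob}(\ell_n>\delta n)=O(e^{-(K+1)n}).$$
Since $G\le e^{Kn}$, the bad values contribute $o(1)$ to $\mathbb E\,G(\nu_\omega)^{1-\beta}$.

For the other values, (6.4) gives $\ln G(\nu_\omega)\le n(\gamma'+\delta)+\min\{\ell_0^-,Kn\}$, where $\ell_0^-=\max\{-\ell_0,0\}$. By Lemma 6.2-ii.,
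$$\mathbb E\exp\big((1-\beta)\min\{\ell_0^-,Kn\}\big)=O\big(e^{(1-\beta-\kappa)Kn}\big).$$
Together with (6.3), this gives $\mathbb E\,G(\nu_\omega)^{1-\beta}\le e^{n(1-\beta)\gamma}$ for large $n$. The pairs $(\nu,G(\nu)^{1-\beta})$ with $\nu$ $s$-admissible form a compact set in finite dimension. Carathéodory's theorem makes the mixture finite. $\square$

*Proof of Proposition 3.2.* Apply Lemma 6.3 with some $\gamma'\in(\Lambda_\beta,\gamma)$, and discard zero weights. Give the component $j$ the *level* $g=\lceil\ln G(\nu_{s,j})\rceil$. Let $\theta_s(g)$ be the total weight of level $g$. There are at most $Kn+2$ levels.

*The variable $E$.* For each $s$, partition $[0,1)$ into half-open intervals. Level $g$ receives $\lceil\theta_s(g)e^g\rceil$ equal intervals of total length $\theta_s(g)$. The sum of the $\beta$-th powers of all the lengths is at most
$$\sum_g\big(\theta_s(g)e^{g(1-\beta)}+1\big)=O\big(e^{n(1-\beta)\gamma'}\big).$$
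Let $E$ be the cell of the common refinement of these $|\mathcal S|$ partitions which contains a uniform point. Each cell shares its left endpoint with an interval, of one of the partitions, that contains it. Distinct cells give distinct intervals. Hence $H_\beta(E)\le n\gamma'+O(1)\le n\gamma$ for large $n$. For each $s$, the cell determines a level $g_s(E)$, with
$$\mathrm{Prob}(g_s(E)=g)=\theta_s(g),\qquad\mathrm{Prob}(E=i)\le e^{-g_s(i)} .$$

*The choice of a component.* Take $\varepsilon\le\min_{s,j}\theta_{s,j}$, and fix $s$, $w$ and a level $g$. Lay the pairs $(y,i)$ with $g_s(i)=g$ along $[0,\theta_s(g))$, as consecutive intervals of lengths $w(y)\,\mathrm{Prob}(E=i)\le\varepsilon e^{-g}$. Lay the components $j$ of level $g$ along the same segment, with lengths $\theta_{s,j}$.

The interval of a pair meets those of at most two components. Let $\tau$ choose between them in proportion to the overlaps. Component $j$ is then chosen with probability exactly $\theta_{s,j}$, which gives i. Given the word $x$, each atom of $(Y,E,\tau)$ has probability at most
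$$\varepsilon e^{-g}\,\frac{\nu_{s,j}(x)}{\lambda_s(x)}\le\varepsilon, \tag{6.5}$$
which gives ii.

*Positive chains.* Join two words of $A^n$ by an edge if they differ in one coordinate of one letter. This graph is connected. For an edge $\{x,x'\}$, every law $t\delta_x+(1-t)\delta_{x'}$ is admissible, since each of its transitions has at most one random coordinate.

As $\lambda_s$ is positive, it is a mixture of point masses and of the midpoints of all edges, with a positive weight on each midpoint. Before defining $E$, mix this decomposition, with weight $e^{-Kn}$, into that of Lemma 6.3. Give the new components the level $\lceil Kn\rceil$. They add at most $e$ to $\sum_g\theta_s(g)e^{g(1-\beta)}$, so the bound on $H_\beta(E)$ is preserved.

Now assign each pair $(y,i)$ entirely to the component whose interval contains its left endpoint. The resulting weights $\theta'_{s,j}$ differ from $\theta_{s,j}$ by at most $\varepsilon$. Let $N$ be the number of components. The signed measure $\lambda_s-\sum_j\theta'_{s,j}\nu_{s,j}$ has mass zero and $\ell^1$ norm at most $N\varepsilon$. Routing it along a spanning tree writes it as
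$$\sum_{\{x,x'\}}c_{x,x'}(\delta_x-\delta_{x'}),\qquad|c_{x,x'}|\le N\varepsilon .$$
In the midpoint component $j$ of each edge, replace $t=1/2$ by $t=1/2+c_{x,x'}/\theta'_{s,j}$. For $\varepsilon$ small enough, independently of $w$, these values lie in $[0,1]$. The mixture now equals $\lambda_s$ exactly, and no bit has been used. Finally, (6.5) holds for the modified components, because their level is at least $Kn$. $\square$
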